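\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\algo}[2]{\begin{center}\fbox{\parbox{0.95\textwidth}{{\bf #1}\par #2}}\end{center}}

\title{How many constraint values does an objective-function-free method need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective-function-free methods for smooth constrained optimization find an $\epsilon$-critical point in $\calO(\epsilon^{-2})$ iterations, evaluating the constraints at each of them. We ask how many of these constraint values are needed to keep the $\calO(\epsilon^{-2})$ bound on gradient and Jacobian evaluations. For randomized methods, one is enough. For deterministic methods, the answer is $\log_2\log_2(1/\epsilon)+\calO(1)$ if there is one equality constraint, and $\Theta(1/\epsilon)$ as soon as there are three. With a budget of $M$ constraint values, the optimal deterministic number of derivative evaluations is $\Theta(\epsilon^{-2-1/(2^M-1)})$ for one constraint and $\Theta(\epsilon^{-2}+\epsilon^{-3}/M)$ for $\log_2(1/\epsilon)$ or more.
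\end{abstract}

\section{Introduction}

Most algorithms for constrained optimization use both values and derivatives of the problem's functions, and their complexity analyses usually count the two together (see \cite{CGT,ZLLX} for instance). For the problem
\begin{equation}\label{problem}
\min_{x\in X} f(x)\quad\mbox{subject to}\quad c(x)=0,
\end{equation}
where $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are smooth and $X$ is the nonnegative orthant, Bellavia, Gratton, Morini and Toint \cite{BGMT} showed that the values of $f$ are unnecessary. Their objective-function-free (OFFO) algorithm ADIC switches between tangential and normal steps and finds an $\epsilon$-critical point in $\calO(\epsilon^{-2})$ iterations. Like the earlier OFFO methods of \cite{BCRZ,GT1}, it evaluates $c$ at every iteration. An extension to stochastic objectives is given in \cite{GT2}.

There is a good reason to treat $f$ and $c$ differently: adding a constant to $f$ leaves the problem unchanged, while adding one to $c$ does not. But this reason only justifies \emph{one} value of $c$. We determine how many more are needed. The results are as follows, where $M\ge1$ is the permitted number of values of $c$, all evaluations are exact, and the worst case is taken over all $n$.

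\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & derivative evaluations & least $M$ giving $\calO(\epsilon^{-2})$\\
\hline
randomized, any $m$ & $\calO(\epsilon^{-2})$ & $1$\\
deterministic, $m=1$ & $\Theta(\epsilon^{-2-1/(2^M-1)})$ & $\log_2\log_2(1/\epsilon)+\calO(1)$\\
deterministic, $m\ge3$ & $\Omega(\epsilon^{-2}(M\epsilon)^{-1+2/m})$ & $\Theta(1/\epsilon)$\\
deterministic, $m\ge\log_2(1/\epsilon)$ & $\Theta(\epsilon^{-2}+\epsilon^{-3}/M)$ & $\Theta(1/\epsilon)$\\
\hline
\end{tabular}
\end{center}

For one constraint, the optimal exponents are thus $3$, $7/3$, $15/7,\ldots$ for $M=1,2,3,\ldots$ The table also shows a polynomial gain from randomization in dimension-free bounds. No such gain exists for unconstrained problems with Lipschitz gradient \cite{CDHS}.

We know of no earlier study of this question, but several works are related. The projection-free schemes of Bartels \cite{Bart} take only tangential steps from a feasible point and incur a violation proportional to the stepsize, which is the analogue of the $\epsilon^{-3}$ bound for $M=1$. The method of \cite{DKNM} projects only once onto the feasible set, but uses constraint values throughout. Xu \cite{Xu} exploits a small number of convex constraints by searching on the multipliers. For unconstrained problems in fixed dimension, Chewi, Bubeck and Salim \cite{CBS} and Zhou, Sugiyama and Suzuki \cite{ZSS} show that randomization helps gradient-only methods, the latter by recovering objective values through random line integration.

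We also borrow several tools. The advantage of random over deterministic quadrature goes back to Bakhvalov \cite{Bakh}, and evaluating a derivative at a random point of the step is a known device in nonsmooth optimization \cite{CMO}. Our lower bounds hide the growth of a function between query points, as in \cite{Bakh,CBS}, and use the chains and resisting rotations of Carmon, Duchi, Hinder and Sidford \cite{CDHS}. The repeated squaring behind the $\log\log$ bound is analogous to that in parallel maximum finding \cite{Vali}.

Section~\ref{sec:algs} describes two algorithms, which are analyzed in Section~\ref{sec:upper}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} discusses what remains open.

\medskip\noindent
{\bf Notations:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $g=\nabla f$, and $J$ is the Jacobian of $c$. We write $c_k=c(x_k)$ and $J_k=J(x_k)$.

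\section{Two algorithms using few constraint values}\label{sec:algs}

Our algorithms apply to any closed convex set $X$, from a starting point $x_0\in X$. For $x\in X$ and $v\in\R^m$, define
\begin{align*}
\chi_T(x)&=\max\{-g(x)^Td \mid J(x)d=0,\ x+d\in X,\ \|d\|\le1\},\\
\chi_N(x,v)&=\max\{-v^TJ(x)d \mid x+d\in X,\ \|d\|\le1\},
\end{align*}
and let $d_T(x)$ and $d_N(x,v)$ be the maximizers of least norm. For $v=c(x)$ these are the measures of \cite{BGMT}, with the Euclidean ball replacing the unit cube so that constants do not depend on $n$. A point $x\in X$ is \emph{$\epsilon$-critical} if $\chi_T(x)\le\epsilon$ and $\|c(x)\|\le\epsilon$.

A \emph{value query} returns $c(x)$, and a \emph{derivative query} returns $g(x)$ and $J(x)$. The increment $c(x+s)-c(x)$ can be estimated from derivative queries by
\[
D_q(x,s)=\frac1q\sum_{j=0}^{q-1}J\Big(x+\frac jq\,s\Big)s
\qquad\mbox{or}\qquad
D_{\rm rnd}(x,s)=J(x+Us)s,
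\]
where $U$ is uniform on $[0,1]$ and drawn independently at each use.

\subsection{ADIC-Q: a variant based on quadrature}

The first algorithm keeps the switching mechanism of ADIC, but applies it to an estimate $\widehat c_k$ of $c_k$ and uses a constant stepsize.

\algo{Algorithm 2.1: ADIC-Q}{
\begin{description}
\item[Step 0: Initialization.] Given $K\ge1$, set $\alpha=1/\sqrt K$, $\widehat c_0=c(x_0)$ and $k=0$.
\item[Step 1: Step computation.] If $\|\widehat c_k\|\le\chi_T(x_k)$, take the tangential step $s_k=\alpha\,d_T(x_k)$. Otherwise take the normal step $s_k=\alpha\,d_N(x_k,\widehat c_k)$. Set $x_{k+1}=x_k+s_k$.
\item[Step 2: Termination.] If $k=K-1$, return an iterate $x_j$, $j<K$, that minimizes $\max[\chi_T(x_j),\|\widehat c_j\|]$.
\item[Step 3: Estimation.] \emph{Randomized version:} set $\widehat c_{k+1}=\widehat c_k+D_{\rm rnd}(x_k,s_k)$.\\
\emph{Deterministic version:} if $\lceil K/M\rceil$ divides $k+1$, set $\widehat c_{k+1}=c(x_{k+1})$. Otherwise set $\widehat c_{k+1}=\widehat c_k+D_q(x_k,s_k)$ with $q=\lceil\sqrt K/M\rceil$.\\
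Repeat from Step~1 with $k+1$ in place of $k$.
\end{description}}

\subsection{SWEEP: a deterministic method for one constraint}

When $m=1$, one can do much better without randomization. The second algorithm first builds, with no value query, a path along which $c$ goes from negative to positive and which often visits points with $\chi_T\le\epsilon$. It then uses its $M$ values to find such a point where $c$ is small.

Let $\epsilon\in(0,1]$ and let $\kappa$ be the constant in the assumptions of Section~\ref{sec:upper}. We reduce $M$, if necessary, to the largest integer satisfying
\begin{equation}\label{Mmax}
32^M\le288/\epsilon,
\end{equation}
and set
\[
\alpha=\frac{\epsilon}{96\kappa^3},\quad u=32\kappa\alpha^2=\frac{\epsilon^2}{288\kappa^5},\quad
B=\epsilon^{-1/(2^M-1)},\quad Z=\Big\lceil\frac\kappa u\Big\rceil,\quad w_0=5Z,\quad K_0=23Z.
\]
For $1\le i\le M$, we define an overlap, a width and a budget by
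\[
o_i=\big\lceil 32^{-i}B^{1-2^i}/u\big\rceil,\qquad w_i=2^{i+3}o_i,\qquad K_i=2^{i+3}w_i.
\]
For real $a\neq0$, let $s_N(x,a)$ be the multiple of $d_N(x,-a)$ with $J(x)s_N(x,a)=a$. The algorithm maintains a point $x$ and an integer counter $z$, and has three \emph{moves} $(x,z)\to(x+s,z+\Delta z)$:
\[
\begin{array}{lll}
\mbox{up:} & s=s_N(x,15u/16), & \Delta z=1,\\
\mbox{down:} & s=s_N(x,-17u/16), & \Delta z=-1,\\
\mbox{tangential:} & s=\alpha\,d_T(x)+s_N(x,-u/16), & \Delta z=0.
\end{array}
\]
They are organized by a recursive procedure CLIMB$(i,b)$ of \emph{order} $i$. It is called when the counter has some value $a$ with $a<b\le a+w_i$, and returns with $z=b$.
\begin{itemize}
\item If $i=M$, the call consists of a single \emph{attempt}: make tangential moves while $\chi_T(x)>\epsilon$, then make up moves until $z=b$.
\item If $i<M$, an attempt repeats the following: call CLIMB$(i+1,\min[z+w_{i+1},b])$; return if $z=b$; otherwise make $o_{i+1}$ down moves.
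\item If $1\le i<M$, an attempt that has made $K_i$ moves (including those of nested calls) and requires another is \emph{abandoned}, together with its nested calls. Down moves are then made until $z=a$, and a new attempt begins. If this rule applies to several attempts at once, it is applied to the outermost.
\end{itemize}
Each call that returns defines a piece of the path, its \emph{block}. For $i<M$ this is the piece covered by its last attempt, and its \emph{children} are the blocks of the calls of order $i+1$ made in that attempt. For $i=M$ it is the piece covered by the up moves. In all cases the counter equals $a$ at the first point of the block and $b$ at the last.

\algo{Algorithm 2.2: SWEEP}{
\begin{description}
\item[Step 0: Initialization.] Make $Z$ down moves from $x_0$, then set $z=0$.
\item[Step 1: Sweep.] Call CLIMB$(0,w_0)$, and take its block as the current block.
\item[Step 2: Search.] For $i=0,\ldots,M-1$, do the following. Query $c$ at the first point of the current block. Estimate $c$ along the block by adding $D_q$ for each move, with $q=\lceil K_i/o_{i+1}\rceil$. Replace the block by the last of its children whose first point has an estimate at most $-o_{i+1}u/2$, or by its first child if there is none.
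\item[Step 3: Termination.] Return the first point of the current block.
\end{description}}

\subsection{Comments}

\begin{enumerate}
\item At least one value query is necessary for a success probability above $1/2$. Indeed, the constraints $x_1-x_2\pm1=0$ have the same Jacobian and no common $\epsilon$-feasible point when $\epsilon<1$.
\item ADIC-Q uses no problem constant. Its randomized version can be run with $K=1,2,4,\ldots$ from the same $x_0$, all runs sharing the value $c(x_0)$. We avoid the AdaGrad stepsize of \cite{BGMT} because its long first steps would leave an error of order one in $\widehat c_k$.
\item In SWEEP, the overlaps allow the search to work with inexact estimates. Abandoning long attempts keeps every block short, so that it can be integrated more finely than its parent at the same cost.
\end{enumerate}

\section{Worst-case complexity analysis}\label{sec:upper}

We use the following assumptions, with a single constant $\kappa\ge1$.
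\begin{description}
\item[AS.1:] $f$ and $c$ are continuously differentiable near $X$, $\|c(x_0)\|\le\kappa$, and $f(x)\ge f(x_0)-\kappa$ on $X$.
\item[AS.2:] On $X$, both $g$ and $J$ are bounded in norm by $\kappa$ and Lipschitz continuous with constant $\kappa$.
\item[AS.3:] $\chi_N(x,v)\ge\|v\|/\kappa$ for all $x\in X$ and $v\in\R^m$.
\end{description}
AS.3 is a uniform constraint qualification. For $X=\R^n$ it says that $J(x)$ has full row rank, with singular values at least $1/\kappa$. ADIC-Q only requires AS.3 for $x=x_k$ and $v=c_k$. We call this weaker condition {\bf AS.3w}. It corresponds to AS.8 in \cite{BGMT} and involves no rank condition.

AS.2 gives the quadrature bound
\begin{equation}\label{quad}
\|D_q(x,s)-c(x+s)+c(x)\|\le\frac{\kappa\|s\|^2}{2q}.
\end{equation}
It also shows that the error of $D_{\rm rnd}(x,s)$, which has mean zero, has norm at most $\kappa\|s\|^2/2$.

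\subsection{Descent with estimated constraint values}

We first show that the switching mechanism tolerates arbitrary errors of the order of the target accuracy.

\begin{lemma}\label{robust}
Suppose that AS.1, AS.2 and AS.3w hold and that $\|\widehat c_k-c_k\|\le E$ for all $k<K$. Then the output of ADIC-Q is $(8\kappa^3\alpha+6\kappa^2E)$-critical.
\end{lemma}

\begin{proof}
Let $\mu=\min_{k<K}\max[\chi_T(x_k),\|\widehat c_k\|]$, so that $\mu\le\kappa$. The output is $(\mu+E)$-critical. It therefore suffices to assume $\mu>\kappa^3\alpha+5\kappa^2E$ and to deduce $\mu\le8\kappa^3\alpha$. Setting $\psi=f+4\kappa^2\|c\|$, we claim that
\begin{equation}\label{psidec}
\psi(x_{k+1})-\psi(x_k)\le-\alpha\mu+\tfrac52\kappa^3\alpha^2 .
\end{equation}
For a tangential step, this follows from $\chi_T(x_k)\ge\mu$, $J_ks_k=0$ and AS.2.

For a normal step, we have $\|c_k\|\ge\mu-E>\kappa^3\alpha+4\kappa^2E$. Since $\chi_N(x_k,\cdot)$ is $\kappa$-Lipschitz,
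\[
c_k^TJ_ks_k\le\alpha\big(-\chi_N(x_k,\widehat c_k)+\kappa E\big)\le\alpha\big(-\|c_k\|/\kappa+2\kappa E\big).
\]
The concavity of the square root then gives
\[
\|c_k+J_ks_k\|-\|c_k\|\le\frac{2c_k^TJ_ks_k+\kappa^2\alpha^2}{2\|c_k\|}
\le-\frac\alpha\kappa+\alpha\,\frac{4\kappa E+\kappa^2\alpha}{2\|c_k\|}\le-\frac{\alpha}{2\kappa}.
\]
As $f$ increases by at most $\kappa\alpha$, the change in $\psi$ is at most $-\kappa\alpha+2\kappa^3\alpha^2$, and \eqref{psidec} holds again.

Summing \eqref{psidec} and using $\psi(x_0)-\psi(x_K)\le5\kappa^3$ and $K\alpha^2=1$, we obtain $\mu\le8\kappa^3\alpha$.
\end{proof}

\subsection{Complexity of ADIC-Q}

Each step contributes an error of order $\alpha^2$ to $\widehat c_k$. Over $\alpha^{-2}$ steps, deterministic errors may add up to a constant. Centred errors only add up to order $\alpha$, which is what Lemma~\ref{robust} allows.

\begin{theorem}\label{thm:Q}
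Suppose that AS.1, AS.2 and AS.3w hold.
\begin{itemize}
\item[(i)] The randomized version of ADIC-Q makes one value query and at most $2K$ derivative queries. For every $\zeta\in(0,1)$, with probability at least $1-\zeta$, its output is $\epsilon$-critical for
\[
\epsilon=\kappa^3\big(8+5\sqrt{\log(2/\zeta)}\big)/\sqrt K .
\]
\item[(ii)] The deterministic version makes at most $M$ value queries and $K+K^{3/2}/M$ derivative queries. Its output is $(11\kappa^3/\sqrt K)$-critical.
\end{itemize}
\end{theorem}

\begin{proof}
The query counts follow from the statement of the algorithm. For (i), we use Pinelis' inequality \cite[Theorem~3.5]{Pine}: a martingale $(e_k)$ in a Euclidean space with $e_0=0$ and $\|e_{k+1}-e_k\|\le b$ satisfies
\[
\mathbb P\Big[\max_{k\le K}\|e_k\|\ge E\Big]\le2\exp\Big(-\frac{E^2}{2Kb^2}\Big).
\]
This applies to $e_k=\widehat c_k-c_k$ with $b=\kappa\alpha^2/2$. With probability at least $1-\zeta$, Lemma~\ref{robust} may thus be used with $E=\kappa\alpha\sqrt{\log(2/\zeta)/2}$.

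For (ii), at most $K/M$ steps separate an iterate from the latest value query. By \eqref{quad}, Lemma~\ref{robust} applies with $E=\kappa/(2qM)\le\kappa\alpha/2$.
\end{proof}

\subsection{Length of the sweep}

For the rest of this section, $m=1$ and AS.1--AS.3 hold.

\begin{lemma}\label{moves}
Every move of SWEEP stays in $X$, has $\|s\|\le2\alpha$, and satisfies
\begin{equation}\label{dc}
u\,\Delta z-u/8\le c(x+s)-c(x)\le u\,\Delta z .
\end{equation}
Up and down moves increase $f$ by at most $2\kappa^2u$. Tangential moves decrease it by at least $2\kappa^2u$.
\end{lemma}

\begin{proof}
By AS.3, $s_N(x,a)=\tau d_N(x,-a)$ with $0<\tau\le\kappa|a|$. For the three moves, $\tau\le2\kappa u\le\alpha\le1/2$. Hence $x+s\in X$ by convexity, and $\|s\|\le2\alpha$. The first-order Taylor remainders of $f$ and $c$ are thus at most $2\kappa\alpha^2=u/16$ in absolute value. Since $J(x)s=u\,\Delta z-u/16$, this gives \eqref{dc}.

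An up or down move changes $f$ by at most $\kappa\|s\|\le2\kappa^2u$. A tangential move is made only if $\chi_T(x)>\epsilon$. Because $\alpha\epsilon=3\kappa^2u$, it satisfies $f(x+s)-f(x)\le-3\kappa^2u+\kappa^2u/16+u/16\le-2\kappa^2u$.
\end{proof}

In particular, $c-uz$ never increases along the path built in Step~1. We next show that overlaps and abandoned attempts cost only a constant factor.

\begin{lemma}\label{length}
Step~1 terminates after at most $K_0$ moves. Moreover, $c\le0$ at its first point and $c\ge0$ at its last.
\end{lemma}

\begin{proof}
Since $Zu\ge\kappa$, Lemma~\ref{moves} shows that, after Step~0,
\[
-\tfrac{17}{8}Zu\le c\le0\quad\mbox{and}\quad f-\inf_Xf\le3\kappa^2uZ .
\]
Among the first $k$ moves of Step~1, let $k_+$ be up, $k_-$ down and $k_T$ tangential. Lemma~\ref{moves} gives $k_T\le\frac32Z+k_++k_-$. As $o_i<w_i$, downward induction on the order shows that $z$ stays in $[a,b]$ during any call. Hence $k_+\le k_-+w_0$.

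Down moves come in groups of two kinds. A group of at most $o_i$ moves follows a completed attempt of order $i\ge1$ that raised $z$ by $w_i=2^{i+3}o_i$. A group of at most $w_i$ moves follows an abandoned attempt of order $i\ge1$, which made $K_i=2^{i+3}w_i$ moves. In both cases, the group has at most $2^{-i-3}$ times as many moves as the attempt. Each attempt is charged for at most one group, and attempts of equal order have no move in common. Therefore $k_-\le k\sum_{i\ge1}2^{-i-3}=k/8$, and
\[
k=k_T+k_++k_-\le\tfrac32Z+2w_0+4k_-\le\tfrac{23}{2}Z+\tfrac12k .
\]
Thus $k\le23Z=K_0$ and Step~1 terminates. At its last point, \eqref{dc} gives $c\ge u(-\frac{17}8Z+5Z-\frac{23}8Z)=0$.
\end{proof}

\subsection{Complexity of SWEEP}

Say that a block is a \emph{bracket} if $c\le0$ at its first point and $c\ge0$ at its last.

\begin{lemma}\label{bracket}
The current block in Step~2 is always a bracket.
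\end{lemma}

\begin{proof}
This holds initially by Lemma~\ref{length}. Consider a bracket of order $i<M$ and let $e=o_{i+1}u/2$. The block has at most $K_i$ moves. By \eqref{quad}, each contributes an error at most $u/(16q)$, so all estimates are within $e$ of the true values.

Let $\underline x_j$ and $\overline x_j$ be the first and last points of the $j$th child. The point $\underline x_1$ has the same counter as the first point of the block and does not precede it. The point $\underline x_{j+1}$ comes after $\overline x_j$, with a counter smaller by $o_{i+1}$. Since $c-uz$ never increases,
\[
c(\underline x_1)\le0\quad\mbox{and}\quad c(\underline x_{j+1})\le c(\overline x_j)-2e .
\]
Let $j$ be the selected child. Either $j=1$ or the estimate at $\underline x_j$ is at most $-e$, so $c(\underline x_j)\le0$. If $j$ is the last child, then $\overline x_j$ is the last point of the block and $c(\overline x_j)\ge0$. Otherwise the estimate at $\underline x_{j+1}$ exceeds $-e$, so that $c(\underline x_{j+1})>-2e$ and $c(\overline x_j)>0$.
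\end{proof}

\begin{theorem}\label{thm:S}
Suppose that $m=1$ and AS.1--AS.3 hold. Then SWEEP returns an $\epsilon$-critical point after at most $M$ value queries and $\calO(\kappa^7\epsilon^{-2-1/(2^M-1)})$ derivative queries, with an absolute implied constant.
\end{theorem}

\begin{proof}
Assume first \eqref{Mmax}. The number rounded up in the definition of $o_i$ is then at least $32^{-M}\epsilon/u\ge1$, so rounding at most doubles it. In particular, $w_Mu\le2^{M+4}32^{-M}\epsilon\le\epsilon$.

The output $x$ starts a block of order $M$, so $\chi_T(x)\le\epsilon$. This block is a bracket consisting of at most $w_M$ up moves, and \eqref{dc} gives $-\epsilon\le c(x)\le0$.

Steps~0 and~1 make $\calO(\kappa/u)$ derivative queries. Round $i$ of Step~2 makes at most $K_i+K_i^2/o_{i+1}$. For $0\le i<M$, we have
\[
K_i\le128\,\kappa\,8^{-i}B^{1-2^i}/u\quad\mbox{and hence}\quad K_i^2/o_{i+1}\le2^{19-i}\kappa^2B/u .
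\]
The total is $\calO(\kappa^2B/u)$, as claimed.

If $M$ had to be reduced, its new value satisfies $1/\epsilon\le32^M$. Then $B\le32$ and the total is $\calO(\kappa^7\epsilon^{-2})$.
\end{proof}

\section{Lower bounds for deterministic methods}\label{sec:lower}

A deterministic method chooses each query, and its output, as an arbitrary function of the previous answers. We strengthen it by letting derivative queries also return $f(x)$. We say that it \emph{fails} if its output is not $\epsilon$-critical for some problem satisfying AS.1--AS.3 with $\kappa=\kappa_0$, a sufficiently large absolute constant. Throughout this section $\epsilon\le1/8$, and implied constants are absolute until Section~\ref{sec:comb}.

Our examples are posed on the whole space, start at the origin, and have constraints of the form
\[
c(x,y)=y-h(x),\qquad y\in\R^m,
\]
so that AS.3 holds. They are transferred to the orthant by writing each variable as a difference of two nonnegative ones. This at most doubles the constants in AS.2. It decreases neither $\chi_T$ nor $\chi_N$, because a direction $d$ lifts to the nonnegative direction $(d^+,d^-)$, which has the same norm.

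We fix a smooth odd function $\sigma$ with $0\le\sigma'\le1$, equal to the identity on $[-2,2]$ and constant on $[3,\infty)$. We also need the following standard construction.

\begin{lemma}\label{ramp}
Given an interval of length $\ell$ and at most $Q$ real numbers, $Q\ge1$, there is a $C^1$ function $\phi:\R\to[0,1]$ (a \emph{ramp}), equal to $0$ left of the interval and to $1$ right of it, such that $\phi'$ vanishes at the given numbers, $|\phi'|\le4/\ell$, and $\phi'$ is $(16Q/\ell^2)$-Lipschitz.
\end{lemma}

\begin{proof}
Cut the interval into $2Q$ equal cells and choose $Q$ whose interiors contain no given number. Let $\phi'$ be a symmetric tent of height $4/\ell$ on each of these, and zero elsewhere.
\end{proof}

\subsection{One constraint}

Here the objective encodes a binary search tree, and each value query resolves only one of its levels.

\begin{lemma}\label{low1}
Suppose that $B=\epsilon^{-1/(2^M-1)}\ge2^{13}$. For $m=1$, every deterministic method making at most $M$ value queries and $N=\lfloor2^{-18}B\epsilon^{-2}\rfloor$ derivative queries fails. This holds on $\R^2$, with an objective known to the method in advance.
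\end{lemma}

\begin{proof}
For $0\le i\le M$, let $\eta_i=32^iB^{1-2^i}$, $a_i=8\epsilon/\eta_i$ and $\ell_i=4^{-i}/a_i$. Then $\eta_0=1$, $\eta_M=32^M\epsilon$ and, by induction,
\begin{equation}\label{eta}
\eta_i=32^{2-i}\eta_{i-1}^2/B\le32^{-i}\eta_{i-1}/8 .
\end{equation}
Thus $a_i$ increases up to $a_M\le1/4$, $\ell_i$ decreases down to $\ell_M\ge1$, and $\sum_{j>i}\eta_j\le\eta_i/2$.

\emph{The objective.} To each word $\nu=\nu_0\ldots\nu_{i-1}$ in the signs $\pm$, of length $i\le M+1$, we attach an interval $I_\nu$ of the $t$-axis. If $i=M+1$, it has length one and is called a junction. Otherwise it consists of $I_{\nu-}$, a corridor $C_\nu$ of length $\ell_i$, and $I_{\nu+}$, in this order. The interval $I_\emptyset$ starts at $0$.

Let $y_\nu=\sum_{j<i}\nu_j\eta_j$. Define continuous functions $(a(t),b(t))$ equal to $(a_i,a_iy_\nu)$ on $C_\nu$, to $(0,-4\epsilon)$ left of $I_\emptyset$, to $(0,4\epsilon)$ right of $I_\emptyset$, and affine on each junction. Set
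\[
f(t,y)=\int_0^t\big(b(\tau)-a(\tau)\sigma(y)\big)\,d\tau .
\]
The functions $a$ and $b$ are bounded by $1$ and $1$-Lipschitz. Moreover,
\[
\int_\R a\le\sum_{i=0}^M2^ia_i(\ell_i+1)\le4\quad\mbox{and}\quad\int_{I_\emptyset}|b|\le7 .
\]
Hence $f$ meets the requirements of AS.1 and AS.2, and $|\partial_yf|\le4$.

\emph{The constraint.} Let $O_\emptyset=\R$, and let $O_{\nu-}$ and $O_{\nu+}$ be the left and right open intervals obtained by removing the midpoint of $C_\nu$ from $O_\nu$. For a word of length $i\ge1$, $O_\nu$ extends at least $\ell_{i-1}/2$ beyond each end of $I_\nu$.

We may assume that exactly $M$ value queries are made. Number them $0,\ldots,M-1$, and regard the output as value query number $M$. We start with $h=0$ and $\nu=\emptyset$, and always answer according to the current $h$. Before answering value query $i$, we choose a sign $\nu_i$ such that the abscissa of the query is not in $O_{\nu\nu_i}$, add $\nu_i\eta_i\phi_i$ to $h$, and then append $\nu_i$ to $\nu$. Here $\phi_0=1$. For $i\ge1$, $\phi_i$ equals $1$ on $I_\nu$ and falls to $0$ on each side through a ramp of length $\ell_{i-1}/2$, with $\phi_i'=0$ at all earlier derivative queries. Earlier value queries lie outside $O_\nu$, where $\phi_i=0$. Thus no earlier answer changes.

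The final $h$ satisfies $|h|\le3/2$. Lemma~\ref{ramp}, \eqref{eta} and the identity $1/\ell_{i-1}=2\epsilon4^i/\eta_{i-1}$ give
\[
|h'|\le\sum_{i\ge1}\frac{8\eta_i}{\ell_{i-1}}\le\sum_{i\ge1}2\epsilon\,8^{-i}\le\frac{2\epsilon}7,
\qquad
{\rm Lip}(h')\le\sum_{i\ge1}\frac{64N\eta_i}{\ell_{i-1}^2}\le\frac{2^{18}N\epsilon^2}{B}\le1 .
\]
So the problem satisfies AS.1--AS.3.

\emph{The output.} Let $\nu$ now be the final word. The abscissa of the output is not in the junction $I_\nu$. By symmetry, suppose that it lies to the left. We claim that
\begin{equation}\label{sign}
b(t)-a(t)h(t)\le-4\epsilon\quad\mbox{for all $t$ left of $I_\nu$.}
\end{equation}
Let $C_\mu$ be a corridor left of $I_\nu$, with $\mu$ of length $j$. Let $\lambda$, of length $i\le j$, be the longest common prefix of $\mu$ and $\nu$. Then $\nu_i=+$, and $\mu$ equals $\lambda$ or begins with $\lambda-$, so $y_\mu\le y_\lambda$. The interval $I_\lambda$ contains $C_\mu$ and its two adjacent junctions. On it, $\phi_0=\dots=\phi_i=1$, so $h\ge y_\lambda+\eta_i/2$ and
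\[
a_j(y_\mu-h(t))\le-a_i\eta_i/2=-4\epsilon .
\]
This proves \eqref{sign} on corridors. It is clear left of $I_\emptyset$, and follows on junctions by convex combination.

If the output $(t,y)$ has $|y-h(t)|\le\epsilon$, then $\sigma(y)=y$, and the tangent direction $(1,h'(t))$ yields
\[
\chi_T(t,y)\ge\tfrac12|\partial_tf+h'\,\partial_yf|\ge\tfrac12\big(4\epsilon-\tfrac14\epsilon-\tfrac87\epsilon\big)>\epsilon .\qedhere
\]
\end{proof}

\subsection{Hidden chains}

We now recall, in the form we need, the construction of \cite{CDHS}. Let $\delta=8\epsilon$ and $\Phi=3+\sigma$. Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Define
\[
G(a,b)=\delta^2\big[\Psi(a/\delta)\Phi(b/\delta)-\Psi(-a/\delta)\Phi(-b/\delta)\big],\qquad
H(\xi)=\sum_{j=1}^TG(\xi_{j-1},\xi_j),
\]
where $\xi\in\R^T$ and $\xi_0=\delta$. The function $G$ is nondecreasing in both arguments and vanishes for $|a|\le\delta/2$. It satisfies $\partial_2G(a,b)=\delta$ when $|a|\ge\delta\ge|b|$. Consequently:
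\begin{description}
\item[H.1:] $|H|=\calO(T\delta^2)$, $\|\nabla H\|=\calO(\sqrt T\delta)$ and $\|\nabla^2H\|=\calO(1)$, the Hessian being tridiagonal.
\item[H.2:] If $|\xi_T|<\delta$, then $\partial_jH(\xi)\ge\delta$ for the first $j$ with $|\xi_j|<\delta$.
\item[H.3:] Near a point with $\xi_j=\dots=\xi_T=0$, $H$ depends only on $\xi_1,\ldots,\xi_j$.
\end{description}

\emph{Hidden variables} are inner products of $x$ with orthonormal vectors that are chosen while the method runs. To \emph{open} a variable is to choose its vector, orthogonal to those already chosen and to the $x$-parts of all queries so far, including the current one. This is possible if the dimension is large enough. A hidden variable is therefore zero at every query up to and including that at which it is opened. We regard the output as a last value query, after which all remaining variables are opened.

\begin{lemma}\label{low0}
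For any $m$ and $M$, every deterministic method making fewer than $\lfloor\delta^{-2}\rfloor$ derivative queries fails if $n$ is large enough.
\end{lemma}

\begin{proof}
Take $T=\lfloor\delta^{-2}\rfloor$, $h=0$ and $f=-H(\xi)$ with $\xi$ hidden. The assumptions hold by H.1. Open $\xi_j$ at the $j$th derivative query. By H.3, the answers do not depend on vectors not yet chosen. At the output $\xi_T=0$, so $\chi_T\ge\delta$ by H.2.
\end{proof}

\subsection{Three or more constraints}

The next example has $S$ successive corridors. Crossing the $i$th moves the feasible value of $y$ to a secret point $Wp_i$. The direction of the next corridor is found at the end of a chain attached to $p_i$, and every other candidate for $p_i$ carries a decoy chain. To advance, a method must query $c$, integrate the corridor accurately, or explore all the chains. The parameters give the last two options the same cost.

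Let $m\ge3$ and
\[
S=4M,\quad \ell=\frac1{S\delta},\quad R=\ell^{2/m},\quad r=\frac1{4R},\quad W=\frac\delta r,\quad
T=\Big\lfloor\frac\theta W\Big\rfloor,\quad Q=\lceil\ell^2\rceil\,T .
\]
Here $\theta\in(0,1)$ is a small absolute constant. We assume $\ell\ge\ell_0$, where $\ell_0\ge\theta^{-3}$ is a large absolute constant. Because $m\ge3$,
\begin{equation}\label{small}
W\le R/\ell\le\ell^{-1/3},\qquad T\ge\theta/(2W),\qquad T\delta\le\theta r .
\end{equation}
Let $\calP$ be a maximal subset of the unit ball of $\R^m$ with mutual distances at least $4r$. Comparing volumes gives $|\calP|\ge R^m=\ell^2$.

The variables are $(x,v,y)$ with $v,y\in\R^m$. The vector $x$ carries hidden variables $t_i\in\R$ and $\xi^{i,p}\in\R^T$, for $1\le i\le S$ and $p\in\calP$. Define
\begin{align*}
\varrho(t)&=\delta\int_0^t\Psi(|\tau|/\delta)\big(1-\Psi(\tau/(2\ell))\big)\,d\tau, &
\gamma_i&=\Psi(t_i/\ell)\big(1-\Psi(t_{i+1}/\ell)\big),\\
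A(v,y)&=W\int_0^{\|v\|}\sigma(\tau)\,d\tau-\pi(v)^T\pi(y), &
\beta_p(v)&=1-\Psi\big(\|v-p\|/(2r)\big),
\end{align*}
where $t_{S+1}=0$, $\pi(v)=\sigma(\|v\|)v/\|v\|$ and $\pi(0)=0$. Note that $\|\pi\|\le3$ and $\|\nabla\pi\|\le1$. The function $\beta_p$ and its derivatives vanish outside the open ball of radius $2r$ around $p$, and these balls are disjoint.

Given $p_1,\ldots,p_S\in\calP$, set $p_0=0$, $e_0=\delta$ and $e_i=\xi^{i,p_i}_T$. Given also ramps $\phi_i$ on $[\ell/2,\ell]$, each built for at most $Q$ points, the problem is defined by
\begin{align}
f&=A(v,y)-\sum_{i=1}^S\Big[\varrho(t_i)+G(e_{i-1},t_i)+G(t_{i+1},t_i)+\gamma_i\sum_{p\in\calP}\beta_p(v)H(\xi^{i,p})\Big],\label{hardf}\\
h&=W\sum_{i=1}^S(p_i-p_{i-1})\,\phi_i(t_i).\label{hardh}
\end{align}
The term $A$ makes $v$ a magnified copy of $y$. This is what allows long decoy chains without spoiling the Lipschitz constants, as the next lemma shows. Its proof is in the appendix.

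\begin{lemma}\label{regular}
Problem \eqref{hardf}--\eqref{hardh} satisfies AS.1--AS.3 with an absolute constant.
\end{lemma}

We next verify that there is no critical point before the last corridor is entered.

\begin{lemma}\label{nocrit}
No point with $t_S=0$ is $\epsilon$-critical for \eqref{hardf}--\eqref{hardh}.
\end{lemma}

\begin{proof}
Suppose that such a point exists. Let $d_i$ be the direction that increases $t_i$ at unit rate and $y$ at rate $\partial h/\partial t_i$. It lies in the nullspace of $J$. Since $\|\partial h/\partial t_i\|\le16W/\ell=64\,\delta R/\ell$, we have $\|d_i\|\le2$ for large $\ell_0$. The bound $\|\nabla_yf\|\le3$, H.1 and the monotonicity of $G$ give
\[
-g^Td_i\ge\varrho'(t_i)+\partial_2G(e_{i-1},t_i)+\partial_2G(t_{i+1},t_i)-\calO(T\delta^2/\ell)-192\,\delta R/\ell .
\]
By \eqref{small}, the two subtracted terms total at most $\delta/2$ for large $\ell_0$. The first three terms are nonnegative. None equals $\delta$, since otherwise $\chi_T\ge\delta/4>\epsilon$. For each $i$, therefore,
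\[
\mbox{either}\quad t_i>\ell\qquad\mbox{or}\qquad\max\big[|t_i|,|e_{i-1}|,|t_{i+1}|\big]<\delta .
\]
As $e_0=\delta$ and $t_S=0$, there is an $i\in\{1,\ldots,S-1\}$ such that $t_j>\ell$ for $j\le i$, $|t_j|<\delta$ for $j>i$, and $|e_i|<\delta$. Then $h=Wp_i$, $\gamma_i=1$, and $\gamma_j=0$ for $j\ne i$.

Approximate feasibility gives $\|y-Wp_i\|\le\epsilon$. Hence $\pi(y)=y$ and $\nabla_vA=W\pi(v)-\nabla\pi(v)y$. Suppose that $\|v-p_i\|>r$. If $\|v\|\le2$, then $\|\nabla_vA\|=\|Wv-y\|\ge\delta-\epsilon$. If $\|v\|>2$, then $\|\nabla_vA\|\ge2W-\|y\|\ge\delta-\epsilon$ as well. The rest of $\nabla_vf$ has norm $\calO(T\delta^2/r)=\calO(\theta\delta)$, and we fix $\theta$ so that this is at most $\delta/2$. As $c$ does not depend on $v$, we would obtain $\chi_T\ge3\epsilon$.

So $\|v-p_i\|\le r$ and $\beta_{p_i}(v)=1$. By H.2, some partial derivative of $H(\xi^{i,p_i})$ is at least $\delta$. The only other term of \eqref{hardf} involving $\xi^{i,p_i}$ is $G(e_i,t_{i+1})$, which is nondecreasing in $e_i$. As $c$ does not depend on $\xi^{i,p_i}$, we obtain $\chi_T\ge\delta$, a contradiction.
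\end{proof}

It remains to choose the $p_i$, the $\phi_i$ and the hidden vectors against a given method.

\begin{lemma}\label{low3}
Suppose that $m\ge3$ and $\ell\ge\ell_0$. Every deterministic method making at most $M$ value queries and $MQ$ derivative queries fails if $n$ is large enough. Moreover, $MQ\ge\frac{\theta}{32}\,\delta^{-2}\ell^{1-2/m}$.
\end{lemma}

\begin{proof}
We open $t_1$ and proceed in stages $i=1,2,\ldots$ A stage is closed by its first value query or its $Q$th derivative query, whichever comes first. Before answering a query of stage $i$, we act as follows.
\begin{itemize}
\item If the query is not the closing one and $\|v-p\|<2r$ for some $p\in\calP$, we open the first unopened variable of $\xi^{i,p}$, if any.
\item At the closing query, fewer than $Q\le|\calP|T$ chain variables of this stage are open. We choose $p_i$ such that $\xi^{i,p_i}_T$ is still unopened, and $\phi_i$ such that $\phi_i'(t_i)=0$ at the previous queries of the stage. We then open $t_{i+1}$ and the remaining variables of all $\xi^{i,p}$.
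\end{itemize}
Counting the output, at most $(M+1)+M\le S-1$ stages are closed, the last of them by the output. Hence $t_S=0$ at the output. The remaining $p_j$ and $\phi_j$ are chosen arbitrarily.

We must check that each answer is determined when it is given. At any query of stage $i$, the final problem has $t_j=0$ for $j>i$ and $e_j=0$ for $j\ge i$. Thus the summands of \eqref{hardf} and \eqref{hardh} with index $j>i$ vanish near the query point. Those with index $j<i$ are already fully specified, as are those with index $i$ at the closing query.

Any other query of stage $i$ is a derivative query. Near it, $G(t_{i+1},t_i)=0$ and $\gamma_i=\Psi(t_i/\ell)$. At most one chain $\xi^{i,p}$ contributes to $f$ and $g$, and by H.3 it does so through open variables only. Finally, the $i$th summand of $h$ contributes nothing to $J$, because $\phi_i'(t_i)=0$.

All answers are therefore those of the final problem, and the method fails by Lemmas~\ref{regular} and~\ref{nocrit}. The last claim follows from $M=1/(4\ell\delta)$ and $Q\ge\ell^2\theta/(8R\delta)$.
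\end{proof}

\subsection{Combined complexity}\label{sec:comb}

We can now state the complete result for deterministic methods. Let $X$ be the nonnegative orthant or $\R^n$, and consider the problems with $m$ constraints that satisfy AS.1--AS.3. Let $N_m(M,\epsilon)$ be the least $N$ such that, for every $n$, some deterministic method finds an $\epsilon$-critical point of each of them with at most $M$ value queries and $N$ derivative queries.

\begin{theorem}\label{main}
Let $\kappa\ge\kappa_0$, $\epsilon\in(0,1/8]$, $M\ge1$ and $\Lambda=\max[1,1/(M\epsilon)]$. With implied constants depending only on $\kappa$,
\begin{itemize}
\item[(i)] $N_1(M,\epsilon)=\Theta\big(\epsilon^{-2-1/(2^M-1)}\big)$;
\item[(ii)] for $m\ge3$, $N_m(M,\epsilon)$ is $\Omega(\epsilon^{-2}\Lambda^{1-2/m})$ and $\calO(\epsilon^{-2}\Lambda)$;
\item[(iii)] for $m\ge\log_2(1/\epsilon)$, $N_m(M,\epsilon)=\Theta(\epsilon^{-2}+\epsilon^{-3}/M)$.
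\end{itemize}
Consequently, for any fixed and sufficiently large $C$, the least $M$ such that $N_m(M,\epsilon)\le C\epsilon^{-2}$ is $\log_2\log_2(1/\epsilon)+\calO(1)$ if $m=1$ and $\Theta(1/\epsilon)$ if $m\ge3$, with constants depending on $\kappa$ and $C$.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:S} and Theorem~\ref{thm:Q}(ii) with $K=\lceil121\kappa^6\epsilon^{-2}\rceil$. The lower bound in (i) is Lemma~\ref{low1} if $B\ge2^{13}$, and Lemma~\ref{low0} otherwise. That in (ii) is Lemma~\ref{low3} if $\ell=1/(32M\epsilon)\ge\ell_0$, and Lemma~\ref{low0} otherwise. Item (iii) follows because $m\ge3$ and $\Lambda^{2/m}\le4$ in that case.

For the last statement, (i) shows that $N_1\le C\epsilon^{-2}$ forces $2^M=\Omega(\log(1/\epsilon))$, and that $2^M-1\ge\log_2(1/\epsilon)$ is sufficient. Likewise, (ii) shows that $N_m\le C\epsilon^{-2}$ forces $\Lambda^{1/3}=\calO(1)$, and that $M\ge1/\epsilon$ is sufficient.
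\end{proof}

\section{Conclusions and perspectives}\label{sec:concl}

A randomized switching method solves smooth constrained problems at the $\calO(\epsilon^{-2})$ rate of ADIC with no objective value and a single constraint value. Deterministic methods cannot do so, even when given objective values. To keep that rate, they need about $\log_2\log_2(1/\epsilon)$ constraint values for one constraint and of order $1/\epsilon$ for three or more.

The case $m=2$ is not settled. Lemma~\ref{low1} extends to it by adding a trivial constraint, so the number of values needed lies between the orders $\log\log(1/\epsilon)$ and $1/\epsilon$. For fixed $m\ge3$ and $M\ll1/\epsilon$, a factor $\Lambda^{2/m}$ separates our bounds on derivative evaluations. Our examples also use long distances and, for $m\ge3$, a dimension growing with $1/\epsilon$, so bounded domains and fixed dimensions deserve separate study. Finally, the analysis assumes exact Jacobians, and the practical behaviour of the algorithms has not been tested.

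{\footnotesize
\begin{thebibliography}{99}
\bibitem{Xu} Y.~Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282, 2020.
\end{thebibliography}

}

\appendix
\section{Proof of Lemma~\ref{regular}}

The hidden vectors are orthonormal, so we may treat the hidden variables as coordinates. From $S\ell\delta=1$ and \eqref{small},
\begin{equation}\label{key}
S\delta^2\le ST\delta^2\le ST\delta^2R^2\le R/\ell\le1 .
\end{equation}
\begin{enumerate}
\item We have $A\ge-9$, $A(0,0)=0$, $\varrho(0)=0$ and $\varrho\le2\ell\delta$. With H.1, this gives $f(0)-\inf f\le11+\calO(ST\delta^2)=\calO(1)$. Since $c(0)=0$, AS.1 holds.

\item The map $\pi$ is the identity for $\|v\|\le2$. Elsewhere it equals $\omega(\|v\|)v$, where $\omega(s)=\sigma(s)/s$ satisfies $\omega^{(j)}(s)=\calO(s^{-j-1})$ for $j\le2$. So $\pi$ and its first two derivatives are bounded independently of $m$. The first term of $A$ has gradient $W\pi(v)$ with $W\le1$. Hence $\nabla A$ and $\nabla^2A$ are $\calO(1)$.

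\item The terms $\varrho(t_i)$, $G(e_{i-1},t_i)$ and $G(t_{i+1},t_i)$ have first derivatives $\calO(\delta)$ and second derivatives $\calO(1)$. Each involves at most two variables, and each variable occurs in at most four of them. Their sum thus has gradient $\calO(\sqrt S\delta)=\calO(1)$ and Hessian $\calO(1)$.

\item At a given point, at most one $p$ contributes to the remaining terms of \eqref{hardf} and to their derivatives. Put $\mu_i=\gamma_i\beta_p\in[0,1]$ and $H_i=H(\xi^{i,p})$. Then $\|\nabla\mu_i\|=\calO(R)$ and $\|\nabla^2\mu_i\|=\calO(R^2)$. The $H_i$ depend on disjoint groups of variables, so $\sum_i|d^T\nabla H_i|=\calO(\sqrt{ST}\delta)$ for every unit vector $d$, and $\sum_i\mu_i\nabla^2H_i$ is block diagonal. The product rule and H.1 give
\[
\Big\|\nabla\sum_i\mu_iH_i\Big\|=\calO\big(ST\delta^2R+\sqrt{ST}\delta\big),\qquad
\Big\|\nabla^2\sum_i\mu_iH_i\Big\|=\calO\big(ST\delta^2R^2+\sqrt{ST}\delta R+1\big).
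\]
Both are $\calO(1)$ by \eqref{key}.

\item Lemma~\ref{ramp} gives $\|\nabla h\|\le16\sqrt S\,W/\ell\le64\sqrt S\delta=\calO(1)$. For a unit vector $d$, it also gives
\[
\|(\nabla h(t)-\nabla h(t'))d\|\le2W\,\frac{64Q}{\ell^2}\sum_i|t_i-t_i'|\,|d_i|\le256\,\|t-t'\|,
\]
because $WQ\le2\ell^2$.
\end{enumerate}
Items 2--5 prove AS.2, and AS.3 follows from the form of $c$. \hfill$\Box$

\end{document}
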